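# ADMM for multi-period sparse behavioral portfolios: a counterexample, and a short convergence proof away from the singularities of the utility

Claude

*Autonomous unpublished manuscript*

**Abstract:** Wang, Zhu, Guo, Yang and Wu recently applied the alternating direction method of multipliers (ADMM) to a sparse portfolio model based on cumulative prospect theory. Their main theorem asserts that every cluster point is stationary if the penalty is large and the return iterates are bounded. We show that this statement is false. For a three-period instance with the usual preference parameters, exact ADMM is bounded but has no feasible cluster point, whatever the fixed penalty and the starting point. We then give a short proof of a corrected theorem for the same algorithm. It assumes that the return iterates eventually stay in a compact set avoiding the reference point and the concave ties of the objective, and its penalty threshold depends on that set. Under the same assumptions and the Kurdyka–Łojasiewicz property, the whole sequence converges.

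**Keywords:** portfolio optimization; cumulative prospect theory; alternating direction method of multipliers; error bound; counterexample

**Mathematics Subject Classification:** 91G10, 65K05, 90C26

## 1. Introduction

Behavioral portfolio models describe investors who treat gains and losses differently and who distort probabilities. Cumulative prospect theory (CPT) [2] captures both effects, at the price of a nonconvex and nonsmooth objective. Wang et al. [1] added a CPT utility to the multi-period fused LASSO model of Corsaro et al. [3] and solved the resulting problem by ADMM. Their Theorem 1 states that, for a penalty above a threshold, boundedness of the return iterates $y^k$ makes every cluster point stationary. Their Theorem 2 asserts convergence of the whole sequence under the Kurdyka–Łojasiewicz (KL) property.

The difficulty in such results is that each multiplier update raises the augmented Lagrangian. Li and Pong [4] controlled this increase for a surjective constraint matrix, and gave a divergent example with an injective one. For CPT problems, Cui et al. [5] assumed bounded multipliers with square-summable increments. Lemma 4 of [1] instead bounds a multiplier increment by its image under $A^\top$, where $A$ is the constraint matrix. That bound is valid on the range of $A$. However, $A$ has more rows than columns, and the increments need not lie in its range.

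Several authors have worked without surjectivity. Zhang and Luo [6] used Hoffman's error bound [7] to analyze a smoothed ADMM, and Xie et al. [8] obtained local convergence under a second-order condition. Closest to this paper, Lin et al. [9] proved convergence of fixed-penalty ADMM under a subtransversality condition. They compare an iterate with a nearby feasible point having nearly the same subgradient, and they add a residual term to the Lyapunov function. We use both devices. Their analysis covers a broad class of problems, and proceeds through uniform multiplier bounds and weighted summation by parts. It assumes a globally Lipschitz, uniformly prox-regular nonsmooth term, which the CPT term in general is not. Here the polyhedral structure gives a one-step inequality, so that stationarity needs neither a bound on the full multiplier nor summation by parts.

The results are the following.

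(i) Theorems 1 and 2 of [1] are false for every choice of the penalty threshold (Proposition 1). **They therefore cannot be proved at their stated strength.**

(ii) Both conclusions hold for the same algorithm if $y^k$ eventually stays in a compact set $Y$ disjoint from an explicit singular set $\Sigma$, and the penalty exceeds a threshold depending on $Y$ (Theorems 1 and 2, the latter under the KL property). The main theorem takes two lemmas. Neither the restriction on $Y$ nor the dependence of the threshold on $Y$ can be dropped (Example 1).

(iii) For exact steps, a suitable feasible start and a large penalty, the new hypothesis holds whenever the returns of the initial sublevel set avoid $\Sigma$ (Corollary 1).

Sections 2–4 describe the utility, the model and the algorithm. Section 5 contains the convergence analysis, Section 6 the counterexamples, and Section 7 the conclusion. No lemma of [1] is used.

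## 2. Cumulative prospect theory

Fix $\alpha,\rho\in(0,1]$, $\mu>1$ and decision weights $c_1,\dots,c_m>0$. The value function and the negative CPT utility are

$$U(t)=\begin{cases}-\mu(-t)^\alpha,&t\le0,\\ t^\rho,&t>0,\end{cases}\qquad \Omega(y)=-\sum_{i=1}^m c_iU(y_{[i]}),$$

where $y_{[1]}\le\dots\le y_{[m]}$ are the sorted entries of $y$. The function $\Omega$ is uniformly continuous, so for some $C_0$,

$$|\Omega(y)-\Omega(y')|\le C_0(1+\|y-y'\|).\tag{2.1}$$

We define the closed *singular set*

$$\Sigma=\{y: y_i=0\text{ for some }i\}\ \cup\ \{y: y_{[i]}=y_{[i+1]}\text{ for some }i\text{ with }c_i<c_{i+1}\}.$$

The ties in the second set are called *concave*. Ties with $c_i\ge c_{i+1}$ may occur outside $\Sigma$, so $\Omega$ need not be differentiable there.

## 3. The multi-period sparse behavioral portfolio model

There are $m$ periods and $n$ assets, with holdings $w=(w_1,\dots,w_m)\in\mathbb R^{mn}$ and expected returns $r_1,\dots,r_m\in\mathbb R^n$. Put $Fw=(w_{j+1}-w_j)_{j<m}$ and $Gw=(r_j^\top w_j)_{j\le m}$. Let $Ew=b$ denote the wealth constraints

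$$\mathbf 1^\top w_1=\xi_{\rm init},\qquad \mathbf 1^\top w_{j+1}=(\mathbf 1+r_j)^\top w_j\quad(j<m),\qquad(\mathbf 1+r_m)^\top w_m=\xi_{\rm term}.$$

For $\tau_1,\tau_2>0$, the model of [1] is

$$\min_w\ \Phi(w):=\tfrac12w^\top Hw+\Omega(Gw)+\tau_1\|w\|_1+\tau_2\|Fw\|_1\quad\text{s.t. }Ew=b.\tag{3.1}$$

As in [1], the covariance matrix $H$ is positive definite and $Ew=b$ is solvable.

Let $Z$ be the affine space of vectors $z=(b,f,p,y)$ with first block equal to $b$. Set

$$Aw=(Ew,Fw,w,Gw),\qquad g(z)=\tau_2\|f\|_1+\tau_1\|p\|_1+\Omega(y),$$

with $g=+\infty$ outside $Z$. Note that $\|Aw\|\ge\|w\|$. The split problem (4.3) of [1] is to minimize $\frac12w^\top Hw+g(z)$ subject to $Aw=z$. A triple $(w,z,\lambda)$ is *stationary* if

$$Aw=z,\qquad Hw=A^\top\lambda,\qquad-\lambda\in\partial g(z).\tag{3.2}$$

Here $\partial$ is the limiting subdifferential, and the first block of a subgradient of $g$ is arbitrary. (The factor $\frac12$ before $H$ in [1, (5.2)] is a misprint; compare [1, (5.8)].)

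## 4. ADMM for model (3.1)

For a fixed penalty $\beta>0$, let

$$L_\beta(w,z,\lambda)=\tfrac12w^\top Hw+g(z)-\langle\lambda,Aw-z\rangle+\tfrac\beta2\|Aw-z\|^2 .$$

The $f$-, $p$- and $y$-subproblems are independent of one another. Thus Algorithm 1 of [1], including the inexact $y$-steps allowed by its Assumption 5.1, produces $z^{k+1}\in Z$ with

$$L_\beta(w^k,z^{k+1},\lambda^k)\le L_\beta(w^k,z^k,\lambda^k),\qquad u^{k+1}:=\beta(Aw^k-z^{k+1})-\lambda^k\in\partial g(z^{k+1}),\tag{4.1}$$

and then sets

$$w^{k+1}=\arg\min_wL_\beta(w,z^{k+1},\lambda^k),\qquad\lambda^{k+1}=\lambda^k-\beta(Aw^{k+1}-z^{k+1}).\tag{4.2}$$

We call any such sequence a *run*. A run is *exact* if each $y^{k+1}$ is a global minimizer of $\Omega+\frac\beta2\|\cdot-v^k\|^2$, where $v^k=Gw^k-\lambda_y^k/\beta$. In that case, comparison with the point $v^k$ and (2.1) give

$$\tfrac\beta2\|y^{k+1}-v^k\|^2\le C_0(1+\|y^{k+1}-v^k\|).\tag{4.3}$$

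For any run, write

$$e^k=Aw^k-z^k,\quad d^k=A(w^k-w^{k-1}),\quad s_k=(\|d^k\|^2+\|e^k\|^2)^{1/2},\quad L_k=L_\beta(w^k,z^k,\lambda^k).$$

From (4.1) and (4.2),

$$A^\top\lambda^k=Hw^k,\qquad u^k=-\lambda^k-\beta d^k\qquad(k\ge1).\tag{4.4}$$

For $k\ge2$, subtraction yields $\beta A^\top e^k=-H(w^k-w^{k-1})$. Hence

$$|\langle e^k,x\rangle|\le\frac{\|H\|}{\beta}\,\|d^k\|\,\|x\|\qquad\text{for all }x\in\operatorname{ran}A.\tag{4.5}$$

Finally, the $z$-step does not increase $L_\beta$, the $w$-step minimizes a quadratic with Hessian $H+\beta A^\top A$, and the $\lambda$-step adds $\beta\|e^{k+1}\|^2$. Therefore

$$L_{k+1}-L_k\le\beta\|e^{k+1}\|^2-\tfrac\beta2\|d^{k+1}\|^2=\tfrac{3\beta}2\|e^{k+1}\|^2-\tfrac\beta2s_{k+1}^2.\tag{4.6}$$

## 5. Convergence analysis

Fix a compact set $Y\subset\mathbb R^m$ disjoint from $\Sigma$. Constants in $O(\cdot)$ depend only on $Y$ and the problem data, and never on $\beta$ or $k$.

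### 5.1. Preliminaries

We use two classical facts.

* **Hoffman's bound** [7]. Let $P$ be a nonempty polyhedron and $S$ a subspace. If they meet, there is $\kappa$ with $\operatorname{dist}(x,P\cap S)\le\kappa\operatorname{dist}(x,P)$ for all $x\in S$. Otherwise their distance is positive, since $P-S$ is closed.
* **The maximum rule** [10, Theorem 10.31]. The limiting and Clarke subdifferentials of a maximum of finitely many $C^1$ functions both equal the convex hull of the active gradients.

For a permutation $\pi$, put $\Omega_\pi(y)=-\sum_ic_iU(y_{\pi(i)})$, which is $C^2$ outside $\Sigma$. Let $\Pi(y)$ be the set of permutations that sort $y$ in nondecreasing order. If $y\notin\Sigma$, the weights $c_i$ are nonincreasing along each block of tied entries of $y$. By the rearrangement inequality, $\Omega=\max_{\pi\in\Pi(y)}\Omega_\pi$ near $y$. Consequently, as also noted in [5],

$$\partial\Omega(y)=\operatorname{conv}\{\nabla\Omega_\pi(y):\pi\in\Pi(y)\}.\tag{5.1}$$

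The same representation shows that $\Omega$ plus a multiple of $\|\cdot\|^2$ is convex near $y$.

Call $(z,u)$ a *$Y$-pair* if $z=(b,f,p,y)$ with $y\in Y$, and $u\in\partial g(z)$. All blocks of such a $u$ except the first are $O(1)$. The next lemma plays the role of the subtransversality condition in [9], but holds for residuals of any size.

**Lemma 1.** *There are $\kappa\ge1$ and $\sigma>0$ with the following property. Given a $Y$-pair $(z,u)$ and any $w$, put $e=Aw-z$. Then there is $\bar w$ with $E\bar w=b$ and $\|A(w-\bar w)\|\le\kappa\|e\|$ such that, for every $Y$-pair $(z',u')$,*

$$\langle u'-u,\ z'-\zeta\rangle\ge-\sigma\big(\|z'-z\|^2+\|e\|^2\big)\qquad\text{for both }\zeta=z\text{ and }\zeta=A\bar w.\tag{5.2}$$

*Proof.* Choose $\delta>0$ so that the closed $\delta$-neighborhood $Y'$ of $Y$ misses $\Sigma$. There is $\sigma_0$ such that any two $Y'$-pairs satisfy

$$\langle u'-u,z'-z\rangle\ge-\sigma_0\|z'-z\|^2.\tag{5.3}$$

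Indeed, the first block of $z'-z$ is zero and the $\ell_1$ terms are convex. For the $y$-block, cover $Y'$ by finitely many open balls on which $\Omega$ plus a multiple of $\|\cdot\|^2$ is convex. This handles all $y,y'$ closer than a Lebesgue number of the cover. Boundedness of $\partial\Omega$ on $Y'$ handles the rest. In particular, (5.2) holds for $\zeta=z$.

Let $P(z)\subset Z$ be the polyhedron defined by those inequalities among $\pm f_i\ge0$, $\pm p_i\ge0$, $y_i\le y_j$ that hold at $z$. Only finitely many such polyhedra occur. Take $S=\operatorname{ran}A$, and let $\kappa\ge1$ be a common Hoffman constant for $Z$ and for those $P(z)$ that meet $S$. Choose $0<\eta\le\delta/(1+\kappa)$ smaller than the distance from $S$ to each of the others.

If $\|e\|\le\eta$, then $P(z)$ meets $S$, and we put $P=P(z)$. Otherwise put $P=Z$. In both cases there is $\bar z=A\bar w\in P$ with $\|Aw-\bar z\|\le\kappa\|e\|$, and so $\|\bar z-z\|\le(1+\kappa)\|e\|$.

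In the first case, $\bar y\in Y'$ and $\Pi(y)\subset\Pi(\bar y)$, and the $\ell_1$ subgradients at $z$ remain subgradients at $\bar z$. Each $\nabla\Omega_\pi$ is Lipschitz on $Y'$, so (5.1) provides $\bar u\in\partial g(\bar z)$ with $\|\bar u-u\|=O(\|e\|)$. Applying (5.3) to $(z',u')$ and $(\bar z,\bar u)$ gives

$$\langle u'-u,z'-\bar z\rangle\ge-\sigma_0\|z'-\bar z\|^2-O(\|e\|)\,\|z'-\bar z\|.$$

In the second case this inequality is immediate: the first block of $z'-\bar z$ is zero, and the other blocks of $u'-u$ are $O(1)$, hence $O(\|e\|)$. Since $\|z'-\bar z\|\le\|z'-z\|+(1+\kappa)\|e\|$, (5.2) follows. □

### 5.2. Convergence

The following estimate replaces Lemma 4 of [1]. It bounds the residual by a telescoping term and a small error.

**Lemma 2.** *There is $C>0$, depending only on $Y$ and the data, such that for every run and every $k\ge2$ with $y^k,y^{k+1}\in Y$,*

$$\|e^{k+1}\|^2\le\kappa^2(s_k^2-s_{k+1}^2)+\frac C\beta(s_k^2+s_{k+1}^2).\tag{5.4}$$

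*Proof.* Drop the index $k$, mark the index $k+1$ by a prime, and put $\Delta=d'-d$. Let $\varepsilon$ stand for any quantity that is $O((s^2+s'^2)/\beta)$.

By (4.2) and (4.4), $u'-u=\beta(e'-\Delta)$. Take either point $\zeta$ of Lemma 1 and put $x=Aw-\zeta$, so that $z'-\zeta=d'-e'+x$. Since $z'-z=d'-e'+e$, inequality (5.2) gives

$$\langle\Delta-e',\ d'-e'+x\rangle\le\varepsilon .$$

Now $2\langle\Delta,d'\rangle=\|d'\|^2-\|d\|^2+\|\Delta\|^2$, and $\langle e',\Delta+d'\rangle=\varepsilon$ by (4.5). Hence

$$\|d'\|^2-\|d\|^2+\|\Delta\|^2+2\|e'\|^2\le2\langle e'-\Delta,x\rangle+\varepsilon.\tag{5.5}$$

For $\zeta=z$ we have $x=e$, and $\langle\Delta,e\rangle=\varepsilon$ by (4.5). The right side of (5.5) is then at most $\|e'\|^2+\|e\|^2+\varepsilon$, so

$$\|\Delta\|^2\le s^2-s'^2+\varepsilon.\tag{5.6}$$

For $\zeta=A\bar w$ we have $x\in\operatorname{ran}A$ and $\|x\|\le\kappa\|e\|$, so $\langle e',x\rangle=\varepsilon$ by (4.5). The right side of (5.5) is then at most $\kappa^2\|\Delta\|^2+\|e\|^2+\varepsilon$, so

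$$\|e'\|^2\le s^2-s'^2+(\kappa^2-1)\|\Delta\|^2+\varepsilon .$$

Substituting (5.6) proves (5.4). □

Inequality (5.6) is a perturbed form of the monotonicity of successive differences in convex ADMM; see He and Yuan [11].

**Theorem 1.** *Let $Y$ be compact and disjoint from $\Sigma$, and put $\beta_Y=6C$, with $C$ from Lemma 2. If $\beta>\beta_Y$ and a run satisfies $y^k\in Y$ for all large $k$, then every cluster point of $(w^k,z^k,\lambda^k)$ is stationary.*

*Proof.* Put $\theta=\frac32(\beta\kappa^2+C)$ and $V_k=L_k+\theta s_k^2$. Inserting (5.4) in (4.6) gives, for large $k$,

$$V_{k+1}\le V_k-\tfrac12(\beta-\beta_Y)\,s_{k+1}^2.\tag{5.7}$$

Along a convergent subsequence, $V_k\ge L_k$ is bounded below, because $g$ is continuous on $Z$. Thus $V_k$ converges and $s_k\to0$. Pass to the limit along that subsequence in $e^k=Aw^k-z^k$ and in (4.4). Since $\partial g$ has closed graph, we obtain (3.2). □

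This completes the proof of the corrected main theorem. For convergence of the whole sequence, and for the counterexample, we also need boundedness.

**Lemma 3.** *Let $\beta>0$. A run is bounded if its subgradient blocks $u_y^k$ are bounded. This is the case if $y^k\in Y$ for all large $k$, and also if the run is exact.*

*Proof.* The last sentence follows from (5.1) and from (4.3), respectively, since $u_y^{k+1}=\beta(v^k-y^{k+1})$.

Let $Kw=(Fw,w,Gw)$, let $\nu^k$ be the first block of $\lambda^k$, and let $u_K^k$ consist of the last three blocks of $u^k$, which are bounded. By (4.4) and (4.2),

$$\beta K^\top K(w^k-w^{k-1})+Hw^k-E^\top\nu^k=-K^\top u_K^k,\qquad\nu^k-\nu^{k-1}+\beta Ew^k=\beta b.$$

Hence $x^k=(w^k,\nu^k-\nu^0)$ lies in $X=\mathbb R^{mn}\times\operatorname{ran}E$, and $(I+J)x^k-x^{k-1}$ is bounded, where $J:X\to X$ is given by

$$J(w,\nu)=\big((\beta K^\top K)^{-1}(Hw-E^\top\nu),\ \beta Ew\big).$$

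Give $X$ the inner product with norm $\|(w,\nu)\|_*^2=\beta\|Kw\|^2+\|\nu\|^2/\beta$. Then $\langle x,Jx\rangle_*=w^\top Hw\ge0$. If $Jx=0$, it follows that $w=0$ and $E^\top\nu=0$, so $x=0$. Therefore $\|(I+J)x\|_*>\|x\|_*$ for $x\ne0$, and $(I+J)^{-1}$ is a strict contraction of the finite-dimensional space $X$.

Thus $x^k$ is bounded. The remaining blocks of $\lambda^k$ are bounded by (4.4), and $z^k$ is bounded by (4.2). □

We recall the uniform KL inequality [12, Lemma 6]. Suppose that a proper lower semicontinuous KL function $L$ has the constant value $L^*$ on a compact subset of $\operatorname{dom}\partial L$. Then there is a continuous concave function $\varphi$ on some interval $[0,t_0)$, with $\varphi(0)=0$ and a positive continuous derivative on $(0,t_0)$, such that

$$\varphi'(L(x)-L^*)\operatorname{dist}(0,\partial L(x))\ge1$$

for all $x$ near that set with $0<L(x)-L^*<t_0$. Proper lower semicontinuous semialgebraic functions are KL [12], so $L_\beta$ is KL when $\alpha$ and $\rho$ are rational.

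**Theorem 2.** *Under the assumptions of Theorem 1, suppose that $L_\beta$ is a KL function. Then the run converges to a stationary point.*

*Proof.* We adapt the finite-length argument of [12]. By Lemma 3 and the proof of Theorem 1, the cluster set is nonempty and compact, $s_k\to0$, and $V_k$ eventually decreases to a limit $L^*$. Moreover, $L_\beta=L^*$ on the cluster set.

If $s_k=0$ for some large $k$, then (5.4) forces $s_{k+1}=0$, and the run is eventually constant. Otherwise, $t_k=V_k-L^*>0$ for large $k$.

By (4.4), the vector $(\beta A^\top e^k,\,-\beta(d^k+e^k),\,-e^k)$ is a subgradient of $L_\beta$ at the $k$th iterate. Its norm is at most $Ms_k$, with $M$ independent of $k$. For large $k$, either $\theta s_k^2\ge t_k/2$ or $L_k-L^*\ge t_k/2$. In the latter case, $Ms_k\varphi'(t_k/2)\ge1$. In both cases the concave function

$$\psi(t)=2M\varphi(t/2)+\sqrt{8\theta t}$$

satisfies $s_k\psi'(t_k)\ge1$. By (5.7),

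$$\psi(t_k)-\psi(t_{k+1})\ge\frac{\beta-\beta_Y}2\cdot\frac{s_{k+1}^2}{s_k}\ge\frac{\beta-\beta_Y}2\,(2s_{k+1}-s_k).$$

Summation gives $\sum s_k<\infty$. Hence $w^k$, $\lambda^k$ and $z^k=Aw^k-e^k$ converge, and the limit is stationary by Theorem 1. □

The set $Y$ must be chosen before $\beta$, although the run depends on $\beta$. The next result gives a condition under which this is possible. Its proof is a sublevel-set induction, as in [9].

**Corollary 1.** *Fix a starting point with $Ew^0=b$, $z^0=Aw^0$ and $A^\top\lambda^0=Hw^0$. Suppose that $Gw\notin\Sigma$ whenever $Ew=b$ and $\Phi(w)\le\Phi(w^0)$. Then there is a compact set $Y$, disjoint from $\Sigma$, such that for all sufficiently large $\beta$ every exact run from this point satisfies the assumptions of Theorem 1.*

*Proof.* The function $\Phi$ is continuous and coercive. Thus, for some $\eta>0$, the compact set $W=\{w:Ew=b,\ \Phi(w)\le\Phi(w^0)+\eta\}$ satisfies $GW\cap\Sigma=\emptyset$. Let $Y$ be a compact neighborhood of $GW$ that misses $\Sigma$. In this proof, constants may depend on the starting point, and $o(1)$ refers to $\beta\to\infty$, uniformly in $k$. By the choice of $\lambda^0$, (4.5) and Lemma 2 also hold for $k=1$.

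By (4.3), $y^{k+1}=v^k+o(1)$. In particular, $y^1\in Y$. Then (4.1) gives $e^1-d^1=Aw^0-z^1=O(1/\beta)$, and (4.5) gives $s_1=O(1/\beta)$. By (4.6), $V_1\le\Phi(w^0)+o(1)$.

Suppose $y^1,\dots,y^k\in Y$, so that $V_k\le V_1$ by (5.7). Take $\bar w$ from Lemma 1 for the $k$th iterate. By (4.4),

$$-\langle\lambda^k,e^k\rangle=-\langle Hw^k,w^k-\bar w\rangle+\langle u^k+\beta d^k,A\bar w-z^k\rangle .$$

The vector $A\bar w-z^k$ has first block zero and norm at most $2\kappa\|e^k\|$. Since $\theta-\beta\kappa\ge\beta/2$, we get

$$\Phi(w^0)+o(1)\ge V_k\ge\tfrac12\bar w^\top H\bar w+g(z^k)+\tfrac\beta2s_k^2-O(s_k+s_k^2).$$

As $g(z^k)\ge\min_Y\Omega$, this forces $s_k=o(1)$. Uniform continuity of $g$ on $Z$ then gives $\Phi(\bar w)\le\Phi(w^0)+o(1)$, so $\bar w\in W$. Finally, (4.4) gives $v^k=Gw^k+d_y^k+u_y^k/\beta=G\bar w+o(1)$. Hence $y^{k+1}\in Y$, which completes the induction. □

## 6. Counterexamples

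Both examples use exact subproblem solutions, as prescribed by Algorithm 1 of [1]. Their cluster points violate $Aw=z$, so the choice of subdifferential in (3.2) is irrelevant.

Both also satisfy the standing assumption of [1] that a stationary point exists. Indeed, in each example $Gw$ has a constant value $y^*$ on $\{Ew=b\}$, and $\Omega$ is Lipschitz near $y^*$. Take a solution and multipliers of the convex problem obtained by deleting $\Omega$ from (3.1), and choose any $\lambda_y\in-\partial\Omega(y^*)$. Since $\ker E\subset\ker G$, the vector $G^\top\lambda_y$ lies in $\operatorname{ran}E^\top$. It can therefore be absorbed in the multiplier of $Ew=b$, which gives (3.2).

**Proposition 1.** *Let $m=3$ and $c_2<c_3$, and let $n$, $H\succ0$, $\tau_1$ and $\tau_2$ be arbitrary. Set*

$$\xi_{\rm init}=100,\qquad\xi_{\rm term}=105,\qquad r_1=\tfrac1{100}\mathbf 1,\qquad r_2=\tfrac2{101}\mathbf 1,\qquad r_3=\tfrac2{103}\mathbf 1.$$

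*For every $\beta>0$ and every starting point, every exact run is bounded, and none of its cluster points satisfies $Aw=z$.*

*Proof.* Boundedness follows from Lemma 3. The equations $Ew=b$ say that the amounts invested in the three periods are $100$, $101$ and $103$. They force $Gw=y^*:=(1,2,2)$.

Suppose that a cluster point satisfies $Aw=z$. Along a subsequence, $y^{k+1}\to y^*$ and $v^k\to v$ for some $v$. By continuity, $y^*$ minimizes $\Gamma=\Omega+\frac\beta2\|\cdot-v\|^2$. However, for $h=(0,1,-1)$ and small $t>0$,

$$\Gamma(y^*+th)+\Gamma(y^*-th)-2\Gamma(y^*)=-2(c_3-c_2)U'(2)\,t+o(t)<0,$$

a contradiction. □

**Remark 1.** Proposition 1 covers the standard parameters $\alpha=\rho=0.88$ and $\mu=2.25$. The weights of [1, Section 2] are $c_i=\omega(\frac{4-i}3)-\omega(\frac{3-i}3)$. For the Tversky–Kahneman function $\omega(t)=t^\gamma/(t^\gamma+(1-t)^\gamma)^{1/\gamma}$ with $\gamma=0.61$, they are approximately $(0.487,\,0.177,\,0.336)$, so $c_2<c_3$. The function $L_\beta$ is semialgebraic, hence KL. For large $\beta$, all hypotheses of Theorems 1 and 2 of [1] therefore hold, and both conclusions fail.

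**Example 1 (An explicit cycle).** Take $m=2$, $r_1=r_2=0$, $\xi_{\rm init}=\xi_{\rm term}=1$, $\alpha=\rho=1$, $\mu=2$ and $c=(\frac14,\frac34)$. Then $G=0$, so $(y,\lambda_y)$ decouples from the other variables. Start those variables at a primal–dual solution of the convex problem, where they remain.

Let $\lambda_y^0=(\frac12,\frac34)$. Since $U(t)=\min\{t,2t\}$, the objective of the first $y$-step satisfies

$$\Omega(y)+\langle\lambda^0_y,y\rangle+\tfrac\beta2\|y\|^2\ \ge\ -\tfrac14\max\{y_1-y_2,0\}+\tfrac\beta2\|y\|^2 .$$

The right side has the unique minimizer $(1,-1)/(4\beta)$, at which equality holds. This point is therefore $y^1$, and $\lambda_y^1=\lambda^0_y+\beta y^1=(\frac34,\frac12)$. By symmetry, for every $\beta>0$,

$$y^k=\frac{(-1)^{k-1}}{4\beta}\,(1,-1)\qquad(k\ge1),$$

whereas feasibility requires $y=0$.

Here $A^\top(\lambda^{k+1}-\lambda^k)=0$ although $\lambda^{k+1}\ne\lambda^k$, which contradicts Lemma 4 of [1] directly. For $\beta\ge1$ the iterates $y^k$ lie in the unit ball, so the condition $Y\cap\Sigma=\emptyset$ cannot be dropped from Theorem 1. For each $\beta$ they also lie in a two-point set disjoint from $\Sigma$, so the threshold cannot be made independent of $Y$.

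## 7. Conclusion

Bounded return iterates and a large fixed penalty do not ensure stationarity for the ADMM of [1]. The constraints can force a concave tie that exact CPT steps cannot approach. If the return iterates eventually stay in a compact set avoiding $\Sigma$, and the penalty is large relative to that set, stationarity follows from the single residual estimate (5.4). The KL property then gives convergence of the whole sequence. These results concern a fixed penalty, and do not cover the adaptive penalty rule used in the experiments of [1].
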